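# Graph Discovery in Three Rounds, or with One Agent per Edge

Claude

*Autonomous unpublished manuscript*

We study the discovery of hidden edge weights in a known directed graph with $n$ vertices and $m$ edges. In each round, agents travel from a source to a destination and report only their total cost, which depends on congestion. Alon, Emek, Feldman and Tennenholtz showed that, under the routing and shared cost models, $m$ rounds and $m+n-2$ agents suffice in every directed acyclic graph whose weights can be discovered at all.

We determine the optimal number of rounds and the optimal number of agents for every such graph, with or without cycles. We show that: (1) three rounds always suffice, with $m+n-2$ agents under routing costs and $m+2(n-2)$ agents under shared costs; (2) a spanning tree condition describes exactly when two rounds suffice; (3) $m$ agents always suffice, in at most $\min\{m-n+2,\,2n-3\}$ rounds; and (4) some graphs need $m+\Omega(n)$ agents in three rounds, so the two optima cannot always be attained together.

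Key words: graph discovery, congestion, cost sharing, circulations, rigidity

## 1. Introduction

An operator who probes a directed network from a single entry point to a single exit point has a blind spot. If the links entering a router all become slower by some amount, and the links leaving it become faster by the same amount, then no route changes its length. Congestion can remove the blind spot. Probes sent together put different loads on different links, so their reports weigh the links differently. The operator then wants to know how many traffic patterns must be created, and how many probes these must contain.

Alon et al. (2014) formalized these questions. For general directed acyclic graphs (DAGs), they placed the worst-case number of rounds between $2$ and $m$, and the number of agents between $m$ and $m+n-2$. We close both gaps.

### 1.1. The Model

A *network* is a directed multigraph $G=(V,E)$ with a source $s$ and a destination $t$ that has two properties. No edge enters $s$ or leaves $t$. Every edge, and every *internal* vertex (one other than $s$ and $t$), lies on an $(s,t)$-walk. We write $n=|V|$ and $m=|E|$, and assume that the input network has at least one edge. From now on a *walk* is a directed $(s,t)$-walk. In a DAG every walk is a simple path.

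Each edge $e$ has a hidden weight $w(e)\ge 0$. In a *round*, a protocol sends finitely many *agents*, each along a walk. Let $\chi(P)\in\mathbb R^E$ count how often the walk $P$ uses each edge. The *load* $f$ of the round is the sum of these vectors over its agents. An agent on $P$ reports
$$\sum_{e\in P}\chi(P)(e)\,\varphi(f(e))\,w(e),$$
where the sum is over the distinct edges of $P$, and $\varphi$ is a known positive *congestion function*. There are two main cases.

**Routing costs.** Here $\varphi(k)=k$.

**Shared costs.** Here $\varphi(k)=1/k$.

We treat these together by writing $\varphi(k)=k^\sigma$ with $\sigma\in\{1,-1\}$. A *weight discovery protocol* must determine $w$, and a *shortest path discovery protocol* must find a path of least weight. Protocols are deterministic and may be adaptive. Agents are counted in total over all rounds.

Two edges are *twins* if every walk uses them equally often. A network is *edge distinguishable* if no two distinct edges are twins. For DAGs this is the notion of Alon et al. (2014). It is necessary for weight discovery, since moving weight from an edge to its twin changes no report.

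### 1.2. Our Results

Table 1 compares our bounds with the earlier ones.

| Task | Alon et al. (2014), for DAGs | This paper |
|---|---|---|
| Weights, few rounds | $m$ rounds, $m+n-2$ agents | **3 rounds**, with $m+n-2$ agents (routing) or $m+2(n-2)$ agents (shared) [1] |
| Weights, two rounds | Possible if in-degrees are at least 2; possibly exponentially many agents | Exact characterization; $m+2(n-2)$ agents [2] |
| Weights, few agents | $m+n-2$ agents, $m$ rounds | **$m$ agents**, $\min\{m-n+2,2n-3\}$ rounds [3] |
| Weights, lower bounds | $m$ agents; 2 rounds for some DAGs | For some DAGs, 3 rounds, and $m+(n-18)/4$ agents if only 3 are used [4] |
| Shortest path in a DAG | $m-n+2$ rounds and agents | 3 rounds, at most $m+2(n-2)$ agents [5] |

**Table 1** Bounds under routing and shared costs. Theorem numbers are in brackets. The upper bounds for weights assume edge distinguishability.

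Our main result lowers the number of rounds from $m$ to three (Theorem 1). It holds for all edge distinguishable networks, including those with cycles. We also identify the networks that need all three rounds (Theorem 2). It follows that the optimal number of rounds is the same under the two cost models for every network.

A different protocol uses exactly $m$ agents, which is optimal (Theorem 3). For $n\ge3$ it improves the earlier bound in both parameters and under both cost models. It requires only that $\varphi(k)\ne\varphi(k+1)$ for all $k$, so it also addresses the question of Alon et al. about other congestion models. Finally, Theorem 4 shows that the $O(n)$ surplus agents of Theorem 1 are necessary up to a constant factor.

### 1.3. Related Work

The closest work is Alon et al. (2014), from which we take the model and its linear-algebraic formulation. We know of no later improvement of their bounds. Fearnley et al. (2015) study payoff queries in congestion games on DAGs. There the whole cost function of each edge is unknown, and it can be learned only up to an equivalence. In congestion-free tomography of undirected networks, Gopalan and Ramasubramanian (2012) and Ma et al. (2013) characterize identifiability by connectivity conditions.

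Our bounds on rounds are related to rigidity theory. The matrix of $r$ generic rounds under routing costs is the $r$-dimensional rigidity matrix of a cographic matroid, in the sense of Develin et al. (2007). The rank criterion behind Theorem 2 is a case of their extension of Laman's theorem (their Corollary 6.6); see also Lovász and Yemini (1982) and Bernstein (2022). We include a short proof of the case we need. Shared costs correspond to Hadamard products of linear spaces, for which the analogous counting criterion fails in general with three factors (Antolini, Dewar and Tanigawa 2025).

Our key step, Lemma 4, has several relatives. For a planar graph and three generic circulations, it is dual to the theorem of Gluck (1975) that simple planar graphs are generically stress-free in three dimensions. It resembles a theorem of Gieseker (1992) on products of differentials on an algebraic curve, and the covering of a 3-edge-connected graph by three complements of spanning trees (Jaeger 1979). We use none of these results. Our lemma allows one of the three circulations to be prescribed, and our bounds on agents depend on this.

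### 1.4. Paper structure

Section 2 collects facts about circulations. Section 3 treats weight discovery, and Section 4 derives the consequence for shortest paths. Section 5 lists open questions.

## 2. Preliminaries

Let $H$ be obtained from a network $G$ by merging $s$ and $t$ into one vertex $z$. Then $H$ is strongly connected. For a nonempty proper subset $X\subset V(H)$, the *cut* $\delta(X)$ is the set of edges with exactly one end in $X$. Every cut contains an edge in each direction. Edge connectivity, components and spanning trees of $H$ refer to the underlying undirected graph. Put
$$N=n-2,\qquad g=m-N.$$

Products, quotients and powers of vectors are taken coordinatewise. Let $F\subseteq\mathbb R^E$ be the space of real circulations of $H$. For $p\in\mathbb R^{V(H)}$ and an edge $e=(x,y)$, put
$$dp(e)=p(y)-p(x),\qquad \bar p(e)=\tfrac12\bigl(p(x)+p(y)\bigr).$$
These satisfy the product rule $d(pq)=\bar p\,dq+\bar q\,dp$. The vectors $dp$ form the space $T=F^\perp$. Thus $\dim T=N$ and $\dim F=g$. The support of a nonzero $dp$ contains a cut, namely the cut around the vertices where $p$ is largest.

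For every walk $P$ we have $\chi(P)\in F$. Hence the *positive* circulations, those with all coordinates positive, form a nonempty open subset of $F$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties can be met simultaneously in any nonempty open set.

**LEMMA 1.** *There are a set $B$ of $N$ edges, an ordering of $D=E\setminus B$, and walks $P_e$ for $e\in D$, such that:*

*(a) the vectors $\chi(P_e)$ form a basis of $F$;*

*(b) for each $e\in D$, either $\chi(P_e)$ or $\chi(P_e)-\chi(P_{e'})$, for some earlier $e'\in D$, is supported on $B\cup\{e\}$.*

*Proof.* Measure distance by the number of edges. For each internal vertex, put into $B$ the first edge of a shortest path from it to $t$. Fix a breadth-first tree out of $s$, and order $D$ by the distance from $s$ to the tail. For $e=(x,y)\in D$, let $P_e$ follow the tree to $x$, traverse $e$, and follow $B$ to $t$.

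The walk $P_e$ uses $e$ once, and its other edges in $D$ precede $e$. So the $g$ vectors $\chi(P_e)$ are independent, which proves (a).

If $x=s$, then $P_e$ lies in $B\cup\{e\}$. Otherwise, consider the walk that follows the tree to $x$ and then follows $B$ to $t$. Its first edge is in $D$. If $e'$ is its last edge in $D$, then this walk is $P_{e'}$, and $e'$ precedes $e$. The tree path to $x$ cancels in $\chi(P_e)-\chi(P_{e'})$, which proves (b). □

**LEMMA 2.** *Distinct edges $a,b$ are twins if and only if $\{a,b\}$ is a cut of $H$. Hence $G$ is edge distinguishable if and only if every cut of $H$ has at least three edges.*

*Proof.* The edges of a two-edge cut cross it in opposite directions, so every circulation agrees on them. Conversely, if $a,b$ are twins, then every circulation agrees on them by Lemma 1(a). The difference of their unit vectors therefore lies in $T$. Its support contains a cut, and this cut must be $\{a,b\}$. □

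**Protocols as spanning sets.** The *query* of an agent on $P$, in a round with load $f$, is the vector $\varphi(f)\chi(P)$, taken to be zero outside $P$. The agent reports the inner product of its query with $w$. So any fixed list of rounds whose queries span $\mathbb R^E$ is a weight discovery protocol.

Conversely, run any weight discovery protocol on the all-ones weights. Its queries must span $\mathbb R^E$, since otherwise a small perturbation of the weights orthogonal to them would leave the whole run unchanged. We may therefore restrict attention to fixed lists of rounds. This also gives the lower bound of $m$ agents (Alon et al. 2014, Theorem 1).

We also need a standard fact about matrices of maximal rank (see Flanders 1962).

**LEMMA 3.** *Let $A,A'$ be bilinear forms on the same pair of finite-dimensional real spaces, with $\operatorname{rank}(A+\varepsilon A')\le\operatorname{rank}A$ for all real $\varepsilon$. If $A(u,\cdot)=0$ and $A(\cdot,v)=0$, then $A'(u,v)=0$.*

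*Proof.* Let $k=\operatorname{rank}A$. Choose $u_1,\dots,u_k$ and $v_1,\dots,v_k$ such that $(A(u_i,v_j))$ is the identity matrix. The matrix of $A+\varepsilon A'$ on $(u_1,\dots,u_k,u)$ and $(v_1,\dots,v_k,v)$ has determinant $\varepsilon A'(u,v)+O(\varepsilon^2)$. This determinant vanishes for all $\varepsilon$. □

## 3. Weight Discovery

### 3.1. Upper Bound: Three Rounds

**THEOREM 1.** *Every edge distinguishable network has a weight discovery protocol with at most three rounds. It uses at most $m+n-2$ agents under routing costs, and at most $m+2(n-2)$ agents under shared costs.*

**Outline.** A round with positive load $f$ that uses all the walks of Lemma 1 has queries spanning $f^\sigma F$. The proof has three stages.

(i) We show that every positive circulation $f_1$ can be completed by real circulations $f_2,f_3$ so that $f_1F+f_2F+f_3F=\mathbb R^E$.

(ii) A limiting argument makes $f_2,f_3$ positive and extends the statement to shared costs.

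(iii) We express success as the nonvanishing of a polynomial of degree $N$ or $2N$ in the numbers of agents. The degree bounds the number of agents needed beyond $m$.

**Three circulations span the edge space.** The idea is to show that the potentials $p$ of the undetected weight vectors are closed under multiplication. If one of them were nonconstant, some undetected vector would be supported on a cut, and this is easy to exclude.

**LEMMA 4.** *Let $G$ be edge distinguishable and let $f_1\in F$ be positive. There are $f_2,f_3\in F$ with $f_1F+f_2F+f_3F=\mathbb R^E$.*

*Proof.* For a nonempty proper $X\subset V(H)$, let $\omega_X=d\mathbf 1_X/f_1$. We first check that $\{h\in F:\omega_Xh\in T\}$ is a proper subspace of $F$. Take $e\in\delta(X)$. By Lemma 2 and Menger's theorem, the ends of $e$ are joined by two edge-disjoint undirected paths in $H-e$. So there are two undirected cycles whose only common edge is $e$. Their signed incidence vectors $h,h'\in F$ satisfy $\langle\omega_Xh,h'\rangle=\pm\omega_X(e)\ne0$. Thus $\omega_Xh\notin T$.

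We may therefore choose $f_2,f_3\in F$ with both of the following generic properties:

- $\dim(f_1F+f_2F+f_3F)$ is as large as possible for the given $f_1$;
- $\omega_Xf_2\notin T$ for every nonempty proper $X$.

The orthogonal complement of $f_1F+f_2F+f_3F$ is
$$K=\{\omega\in\mathbb R^E:\ \omega f_1,\ \omega f_2,\ \omega f_3\in T\}.$$
Let $\mathcal A=\{p\in\mathbb R^{V(H)}:dp/f_1\in K\}$. This is a linear space containing the constants. We claim that it is closed under multiplication.

Take $p_1,q\in\mathcal A$, and put $\omega=dp_1/f_1$ and $\omega'=dq/f_1$. Choose $p_2,p_3$ so that $dp_i=\omega f_i$ for $i=1,2,3$, and define
$$\mu_{ij}=\bar p_if_j-\bar p_jf_i .$$
Since $f_j\,dp_i-f_i\,dp_j=0$, for either end $v$ of an edge $e$ we have
$$\mu_{ij}(e)=p_i(v)f_j(e)-p_j(v)f_i(e).$$
On the edges at $v$, then, $\mu_{ij}$ agrees with a fixed linear combination of $f_i$ and $f_j$. So it is conserved at $v$, and hence $\mu_{ij}\in F$. Expanding the definition also gives
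$$f_1\mu_{23}+f_2\mu_{31}+f_3\mu_{12}=0.\tag{1}$$

Consider the bilinear form on $F^3\times\mathbb R^E$ given by
$$A\bigl((h_1,h_2,h_3),\nu\bigr)=\langle f_1h_1+f_2h_2+f_3h_3,\ \nu\rangle .$$
By (1), its left kernel contains $(\mu_{23},\mu_{31},\mu_{12})$. Its right kernel contains $\omega'$. For $h\in F$, adding $\varepsilon h$ to $f_2$ or to $f_3$ cannot increase the rank of $A$. Lemma 3 therefore gives
$$\langle h\mu_{31},\omega'\rangle=\langle h\mu_{12},\omega'\rangle=0\qquad\text{for all }h\in F.$$
As $\mu_{13}=-\mu_{31}$, both $\omega'\mu_{12}$ and $\omega'\mu_{13}$ lie in $T$. Also $\mu_{11}=0$.

Now put $\omega''=\bar p_1\omega'+\bar q\,\omega$. For $j=1,2,3$, the product rule gives
$$\omega'\mu_{1j}+d(p_jq)=\bigl(\bar p_1\omega'f_j-\bar p_j\,dq\bigr)+\bigl(\bar p_j\,dq+\bar q\,\omega f_j\bigr)=\omega''f_j .$$
The left side lies in $T$, so $\omega''\in K$. The case $j=1$ reads $d(p_1q)=\omega''f_1$. Thus $p_1q\in\mathcal A$, as claimed.

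Suppose that $K\ne0$. Then $\mathcal A$ contains a nonconstant function $p$, and with it every polynomial in $p$. By interpolation, $\mathcal A$ contains the indicator $\mathbf 1_X$ of a nonempty proper level set of $p$. But then $\omega_X\in K$, so $\omega_Xf_2\in T$, contrary to the choice of $f_2$. Hence $K=0$. □

**Passing to shared costs.** Close to $f_1$, the two cost models agree to first order, up to a rescaling of coordinates. A similar comparison between secant varieties and Hadamard products appears in Antolini, Montúfar and Oneto (2025).

**LEMMA 5.** *Let $G$ be edge distinguishable, let $f_1\in F$ be positive, and let $\sigma\in\{1,-1\}$. There are positive $f_2,f_3\in F$ with $f_1^\sigma F+f_2^\sigma F+f_3^\sigma F=\mathbb R^E$.*

*Proof.* By Lemma 4, choose $h_2,h_3\in F$ with $f_1F+h_2F+h_3F=\mathbb R^E$. Put $f_i=f_1+\varepsilon h_i$ for $i=2,3$. These are positive for small $\varepsilon>0$. For each $h$ in a basis of $F$, the space $\sum_i f_i^\sigma F$ contains
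$$f_1^\sigma h,\qquad \frac{f_2^\sigma-f_1^\sigma}{\sigma\varepsilon}\,h,\qquad \frac{f_3^\sigma-f_1^\sigma}{\sigma\varepsilon}\,h .$$
As $\varepsilon\to0$, these converge to $f_1^{\sigma-1}$ times $f_1h$, $h_2h$ and $h_3h$. The limits span $\mathbb R^E$, so the vectors themselves do for small $\varepsilon$. □

**Counting agents.** Consider $r$ rounds in which round $i$ sends $\xi_{i,e}$ agents along $P_e$, for each $e\in D$. The loads are
$$f_i=\sum_{e\in D}\xi_{i,e}\,\chi(P_e).$$
Each coordinate of $f_i$ is a nonzero linear form in the $\xi_{i,e}$, with nonnegative coefficients.

Suppose that all $\xi_{1,e}\ge1$. The vectors orthogonal to the queries of round 1 are then the vectors $f_1^{-\sigma}dp$, where $p$ ranges over the $N$-dimensional space of functions with $p(z)=0$. On this space, an agent on $P_e$ in round $i\ge2$ measures the linear functional
$$L_{i,e}(p)=\bigl\langle (f_i/f_1)^\sigma\chi(P_e),\ dp\bigr\rangle .$$
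The protocol succeeds if the functionals $L_{i,e}$ with $\xi_{i,e}\ge1$ have rank $N$.

In the next lemma the $\xi_{i,e}$ are indeterminates, except that those of round 1 may all be fixed to $1$.

**LEMMA 6.** *Suppose that the functionals $L_{i,e}$, for $2\le i\le r$ and $e\in D$, have rank $N$ over the field of rational functions. Then there are sets $J_2,\dots,J_r\subseteq D$ of total size $N$ with the following property. The determinant $\Phi$ of the functionals $L_{i,e}$ with $e\in J_i$ is nonzero, and it is a real linear combination of products*
$$\prod_{i=2}^r\ \prod_{c\in S_i}\left(\frac{f_i(c)}{f_1(c)}\right)^{\sigma},\qquad S_i\subseteq B\cup J_i,\quad |S_i|=|J_i|.\tag{2}$$

*Proof.* Scan the functionals round by round, and within each round in the order of $D$. Keep a functional if it is independent of those already kept. This defines the sets $J_i$, and $\Phi\neq0$.

For each kept $L_{i,e}$, subtract $L_{i,e'}$ if the second alternative of Lemma 1(b) applies to $e$. The functional $L_{i,e'}$ need not have been kept, but it lies in the span of those kept before $L_{i,e}$. So these subtractions form a unitriangular row operation and preserve $\Phi$.

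Afterwards, each row of round $i$ is a real linear combination of the functionals
$$p\mapsto \bigl(f_i(c)/f_1(c)\bigr)^\sigma\,dp(c),\qquad c\in B\cup J_i.$$
Expand the determinant multilinearly in its rows. A term that uses an edge $c$ twice has two proportional rows and vanishes. Every other term is a real multiple of a product (2). □

**LEMMA 7.** *In the setting of Lemma 6, suppose that $\Psi=\Phi\Pi$ is a polynomial of degree at most $k$, for some nonzero polynomial $\Pi$. Then the weights can be discovered in $r$ rounds with at most $m+k$ agents.*

*Proof.* Let $\beta$ be the point with $\xi_{1,e}=1$ for all $e\in D$, with $\xi_{i,e}=1$ for $e\in J_i$, and with all other coordinates zero. It describes a protocol with $g+N=m$ agents.

Let $\eta$ have one coordinate for each indeterminate. Expand the nonzero polynomial $\Psi(\beta+\eta)$ in the basis $\prod_j\binom{\eta_j}{\alpha_j}$, where $\alpha$ ranges over the nonnegative integer vectors with sum at most $k$. Among the $\alpha$ with a nonzero coefficient, choose one that is coordinatewise minimal. At $\eta=\alpha$ all other terms vanish, so $\Psi(\beta+\alpha)\ne0$.

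At $\beta+\alpha$, the load $f_1$ is positive everywhere, and $f_i$ is positive on each $P_e$ with $e\in J_i$. So all the kept functionals $L_{i,e}$ are defined there, and their determinant is nonzero. The protocol $\beta+\alpha$ therefore succeeds, and it has at most $m+k$ agents. □

*Proof of Theorem 1.* If $N=0$, then $F=\mathbb R^E$ and one round with $m$ agents suffices. Otherwise take $r=3$ and fix all $\xi_{1,e}=1$, so that $f_1$ is a constant positive circulation. By Lemma 5, the functionals $L_{i,e}$ have rank $N$ at some real point. Hence they have rank $N$ over the rational functions, and Lemma 6 applies.

Under routing costs, (2) shows that $\Phi$ is a polynomial of degree $N$. Lemma 7 gives $m+N$ agents.

Under shared costs, take $\Pi=\prod_{i=2}^3\prod_{c\in B\cup J_i}f_i(c)$. After multiplication by $\Pi$, each product (2) has no nonconstant denominator, and has $N$ linear factors from each of rounds 2 and 3. So $\Phi\Pi$ is a polynomial of degree $2N$. Lemma 7 gives $m+2N$ agents. □

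### 3.2. Characterization: The Optimal Number of Rounds

**THEOREM 2.** *Let $G$ be edge distinguishable. The following hold under both routing and shared costs.*

*(a) One round suffices for weight discovery if and only if $n=2$.*

*(b) Two rounds suffice if and only if, for every edge $e$, the graph $H-e$ has two edge-disjoint spanning trees. In that case, two rounds with at most $m+2(n-2)$ agents suffice.*

*In every other case the optimal number of rounds is three.*

*Proof.* The queries of one round lie in a linear image of $F$, so their rank is at most $g=m-N$. Thus one round requires $N=0$. We have seen that it then suffices. This proves (a). The last assertion follows from (b) and Theorem 1.

For $S\subseteq E$, let $c(S)$ be the number of components of $H-S$. Tutte (1961) and Nash-Williams (1961) proved that a graph has two edge-disjoint spanning trees if and only if every edge set whose removal leaves $c$ components has at least $2(c-1)$ edges. Applied to each $H-e$, this turns the condition in (b) into
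$$|S|\ge2c(S)-1\qquad\text{for all nonempty }S\subseteq E.\tag{3}$$
Let $F_S$ be the projection of $F$ to $\mathbb R^S$. Its orthogonal complement consists of the vectors $dp$ supported on $S$, and so has dimension $c(S)-1$. Hence (3) is equivalent to
$$|S|\le2\dim F_S-1\qquad\text{for all nonempty }S\subseteq E.\tag{4}$$
For positive $f_1,f_2$, multiplication by $f_1f_2$ maps $f_1^{-1}F+f_2^{-1}F$ onto $f_1F+f_2F$. So one of these spaces equals $\mathbb R^E$ exactly when the other does.

Suppose that two rounds suffice. Add a small positive circulation to each load, keeping the walks fixed. The vectors $f_i^\sigma\chi(P)$ change continuously, so they still span $\mathbb R^E$. Thus $f_1F+f_2F=\mathbb R^E$ for some positive $f_1,f_2$. Projecting gives $f_1F_S+f_2F_S=\mathbb R^S$. Both summands contain the nonzero vector $(f_1f_2)|_S$, and (4) follows.

Conversely, assume (4). Choose positive $f_1,f_2$ that maximize $\dim(f_1F_S+f_2F_S)$ over $F^2$ for all $S$ simultaneously. This is a generic property. Suppose that $f_1F+f_2F\ne\mathbb R^E$, and let $S$ be minimal with $f_1F_S+f_2F_S\ne\mathbb R^S$. Let $K\subseteq\mathbb R^S$ be the orthogonal complement of this sum. By minimality, every nonzero vector of $K$ has full support. So $K$ is a line, spanned by a nowhere-zero vector $\omega$.

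Suppose that $h_1,h_2\in F_S$ satisfy $f_1h_1+f_2h_2=0$. Then $h_1=\rho f_2$ and $h_2=-\rho f_1$ for some $\rho\in\mathbb R^S$. Apply Lemma 3 as in the proof of Lemma 4, now varying each of $f_1$ and $f_2$. It gives $\langle hh_1,\omega\rangle=\langle hh_2,\omega\rangle=0$ for all $h\in F_S$. This says that $\rho\omega\in K$, so $\rho$ is constant.

The map $(h_1,h_2)\mapsto f_1h_1+f_2h_2$ on $F_S^2$ therefore has a one-dimensional kernel, and its image has dimension $|S|-1$. Hence $|S|=2\dim F_S$, contradicting (4).

We conclude that $f_1^\sigma F+f_2^\sigma F=\mathbb R^E$. So Lemma 6 applies with $r=2$ and with indeterminates in both rounds. Let $\Pi$ be the product of $f_1(c)$ under routing costs, or of $f_2(c)$ under shared costs, over the $2N$ edges $c\in B\cup J_2$. By (2), $\Phi\Pi$ is a polynomial of degree $2N$. Lemma 7 completes the proof. □

**Remark:** Every DAG whose internal vertices have in-degree at least 2 satisfies (3). Indeed, suppose that $c(S)\ge2$. Each component of $H-S$ avoiding $z$ is entered by at least two edges at its topologically first vertex, and the component of $z$ is entered by at least one. Thus Theorem 2 contains Theorem 3 of Alon et al. (2014), with a linear number of agents.

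On the other hand, the DAG with edges $sa,ab,ac,bc,bt,ct$ has $H=K_4$. It is edge distinguishable and violates (3) for $S=E$, so it needs three rounds.

### 3.3. Upper Bound: One Agent per Edge

**THEOREM 3.** *Let $\varphi$ be any congestion function with $\varphi(k)\ne\varphi(k+1)$ for all $k\ge1$. Every edge distinguishable network has a weight discovery protocol with exactly $m$ agents and at most $\min\{m-n+2,\,2n-3\}$ rounds.*

**Outline.** We grow a subgraph $G'$ that is itself a network, starting from the edgeless network on $\{s,t\}$. Write $H'$ and $F'$ for its merged graph and its circulation space. The subnetwork need not be edge distinguishable. Its *classes* are the equivalence classes of its own twin relation. We call $G'$ *solved* if the total weight $w(C)$ of each class $C$ is known. We keep $G'$ solved while spending one agent for each additional class.

**Adding an ear.** An *ear* $R$ of $G'$ is a nonempty directed path or cycle in $G$, running from a vertex $x$ of $G'$ to a vertex $y$ of $G'$, with no edge and no inner vertex in $G'$. We allow $x=y$. The union $G''=G'\cup R$ is a network. It has a walk $P$ that traverses $R$ exactly once.

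A circulation of $H''$ is constant on $R$, so
$$F''=F'\oplus\mathbb R\chi(P).$$
It follows that $R$ is a class of $G''$. Twins of $G'$ remain twins in $G''$ exactly when $P$ uses them equally often.

Let $a,b$ be distinct twins of $G'$, so that $\{a,b\}=\delta(X)$ in $H'$. If $X$ does not separate $x$ from $y$, then $\{a,b\}$ is still a cut of $H''$. Otherwise $a$, $b$ and one edge of $R$ form a cut of $H''$. Conservation across this cut shows that the multiplicities of $a$ and $b$ in $P$ differ by exactly one. This gives the following.

**OBSERVATION 1.** *The edges $a,b$ cease to be twins exactly when $X$ separates $x$ from $y$. On each class of $G'$, the vector $\chi(P)$ is either constant or takes two consecutive values.*

In the second case we say that $R$ *splits* the class. Let $C_1,\dots,C_k$ be the split classes. Then $G''$ has $k+1$ more classes than $G'$. For $h\in F'$, write $h(C)$ for the common value of $h$ on a class $C$.

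**LEMMA 8.** *The functionals $h\mapsto h(C_j)$, for $1\le j\le k$, are linearly independent on $F'$.*

*Proof.* We may assume that $k\ge1$, so $x\ne y$ in $H'$. Every cut of $H'$ has at least two edges. Hence there are edge-disjoint simple undirected paths $W,W'$ from $x$ to $y$ in $H'$.

By Observation 1, each $C_j$ contains a two-edge cut $\delta(X_j)$ with $x\in X_j$ and $y\notin X_j$. One edge $r_j$ of this cut lies on $W$, and the other lies on $W'$.

Suppose that the functionals are dependent. Then a nonzero vector orthogonal to $F'$ is supported on $\{r_1,\dots,r_k\}$. So this set contains a cut $\delta(X)$ of $H'$, where we may assume that $x\notin X$. Renumber so that $r_1$ and $r_2$ are the first two edges of this cut along $W$, in that order. Put
$$Y=(X\cap X_2)\setminus X_1 .$$

The path $W'$ starts outside $X$ and never crosses $\delta(X)$, so it has no vertex in $Y$. The vertices of $W$ in $X_2\setminus X_1$ are exactly those between $r_1$ and $r_2$, and all of them lie in $X$. Finally,
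$$\delta(Y)\subseteq\delta(X)\cup\delta(X_1)\cup\delta(X_2)\subseteq W\cup W'.$$
These facts give $\delta(Y)=\{r_1,r_2\}$. By Lemma 2, $r_1$ and $r_2$ are twins in $G'$. This is a contradiction, since they belong to different classes. □

**LEMMA 9.** *If $G'$ is solved, then one round with $k+1$ agents solves $G''$.*

*Proof.* The walks of $G'$ span $F'$. By Lemma 8, there are walks $Q_1,\dots,Q_k$ of $G'$ for which the matrix $\bigl(\chi(Q_i)(C_j)\bigr)$ is nonsingular. Send one agent along each of $Q_1,\dots,Q_k$ and $P$.

For a split class $C$, let $C^+$ be the part on which $\chi(P)$ takes its larger value. For any other class of $G'$, let $C^+=\emptyset$. The load is some constant $\ell_C$ on $C\setminus C^+$, and it is $\ell_C+1$ on $C^+$. The agent on $Q_i$ reports
$$\sum_{C\text{ used by }Q_i}\chi(Q_i)(C)\Bigl[\varphi(\ell_C)\,w(C)+\bigl(\varphi(\ell_C+1)-\varphi(\ell_C)\bigr)\,w(C^+)\Bigr].$$

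The only unknowns here are $w(C_1^+),\dots,w(C_k^+)$. Each $C_j$ is used by some $Q_i$, so $\ell_{C_j}\ge1$. The coefficient matrix is therefore our nonsingular matrix with its columns scaled by nonzero numbers. Solving the system gives the weight of every class of $G''$ except $R$.

Both $\chi(P)$ and the load are constant on each class of $G''$. So the agent on $P$ reports a known quantity plus $\varphi(1)w(R)$, which gives $w(R)$. □

*Proof of Theorem 3.* In the first phase, we apply Lemma 9 as long as some ear has an inner vertex or splits a class. The number of agents used always equals the number of classes. Let $G'$ be the subnetwork at the end of this phase.

The subnetwork $G'$ contains every vertex. Otherwise some edge leaves $V(G')$, and a shortest path back to $V(G')$ extends it to an ear with an inner vertex.

Every class of $G'$ is a single edge. Otherwise $H'$ has a two-edge cut $\delta(X)$. By Lemma 2, another edge of $H$ crosses this cut. By Observation 1, that edge is an ear which splits a class.

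Thus the first phase finds all weights in $G'$ with $|E(G')|$ agents. If edges remain, we use one more round. For each remaining edge $e$, send one agent on a walk of $G'+e$ that uses $e$ once. The only unknown in its report is $w(e)$. The total number of agents is $m$.

Each round increases the dimension of the circulation space, so there are at most $g=m-n+2$ rounds. For the other bound, at most $N$ ears have an inner vertex. The number of classes minus $\dim F'$ starts at $0$, grows by $k$ when an ear splits $k$ classes, and equals $N$ at the end of the first phase. So at most $N$ ears split a class. There are therefore at most $2N+1=2n-3$ rounds. □

### 3.4. Lower Bound: Agents in Three Rounds

**THEOREM 4.** *For every $k\ge1$ there is an edge distinguishable DAG with $n=4k+2$ and $m=6k+2$ on which, under routing or shared costs, weight discovery needs three rounds, and every three-round protocol uses at least $m+k-4$ agents.*

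*Proof.* Start with two paths
$$s\to u_1\to\dots\to u_k\to t,\qquad s\to v_1\to\dots\to v_{2k}\to t.$$
For $1\le j\le k$, add a vertex $y_j$ and the edges $u_jy_j$, $y_jv_{2j-1}$ and $y_jv_{2j}$.

There are exactly $2k+2$ paths from $s$ to $t$. Let $P_0$ be the second displayed path and $P_{2k+1}$ the first. For $1\le l\le2k$, let $P_l$ be the path that enters $v_l$ from $y_{\lceil l/2\rceil}$.

Label each edge by the set of indices of the paths through it. The labels are
$$\{0,\dots,l\}\ \ (0\le l\le2k),\qquad \{2j-1,\dots,2k+1\}\ \ (1\le j\le k+1),$$
$$\{2j-1,2j\}\ \ (1\le j\le k),\qquad \{l\}\ \ (1\le l\le2k).$$
They are distinct, so the DAG is edge distinguishable. Condition (3) fails for $S=E$, because $6k+2<2(4k+1)-1$. So three rounds are needed.

Consider three rounds whose queries span $\mathbb R^E$, and let $\xi_{i,l}$ be the number of agents on $P_l$ in round $i$. Agents on the same path in the same round have the same query. So at least $m$ of the $6k+6=m+4$ numbers $\xi_{i,l}$ are positive, and at most four are zero.

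For each $j$, consider the six numbers $\xi_{i,l}$ with $l\in\{2j-1,2j\}$. They cannot all equal $1$. If they did, the three edges at $y_j$ would have loads $2,1,1$ in every round. Take the vector with entry $1/\varphi(2)$ on the edge entering $y_j$, entries $-1/\varphi(1)$ on the two edges leaving it, and zeros elsewhere. It would be orthogonal to every query.

Hence each of these $k$ disjoint groups contains a zero or a number that is at least $2$. At least $k-4$ groups contain no zero. The total is therefore at least $m+k-4$. □

## 4. Shortest Path Discovery

For shortest paths, edge distinguishability is unnecessary. We remove twins by contraction, as Fearnley et al. (2015) do in their setting.

**THEOREM 5.** *Every acyclic network has a shortest path discovery protocol with at most three rounds. It uses at most $m+n-2$ agents under routing costs, and at most $m+2(n-2)$ agents under shared costs.*

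*Proof.* Suppose that $a,b$ are distinct twins. Write $\{a,b\}=\delta(X)$ with $z\notin X$, where $a=(x,y)$ enters $X$. Every vertex of $X$ is reachable from $y$. Any edge into $y$ other than $a$ would come from $X$ and close a cycle, so $a$ is the only edge entering $y$.

Contracting $a$ therefore gives an acyclic network whose $(s,t)$-paths correspond bijectively to those of $G$. Give $b$ the hidden weight $w(a)+w(b)$. Since $a$ and $b$ are used by the same agents, all path lengths and all reports are preserved.

Repeat until no distinct twins remain, and apply Theorem 1 to the resulting network, which is no larger than $G$. Its weights determine the length of every path of $G$. □

## 5. Discussion

Under routing and shared costs, each of the two complexity measures of weight discovery is now known for every edge distinguishable network. The optimal number of agents is $m$, and the optimal number of rounds is given by Theorem 2. With three rounds, the worst-case number of agents beyond $m$ is $\Theta(n)$.

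Some questions about the trade-off remain open. The leading constant of the three-round surplus lies between $1/4$ and $1$ for routing costs, and between $1/4$ and $2$ for shared costs. Theorem 4 rules out three rounds with $m$ agents, but we do not know whether a larger constant number of rounds always allows $m$ agents. Finally, Lemma 7 is an existence statement, and we have not shown that multiplicities meeting its bound can be found in polynomial time.
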